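\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm,footskip=1cm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\1{\mathbf{1}}
\def\X{\mathbf{X}}
\def\cum{\mathrm{Cum}}
\def\gred{\gamma^{red}_{[k]}}
\def\cred{c^{red}_{[k]}}

\begin{document}

\title{Brillinger mixing of determinantal point processes:\\
counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A theorem of Biscio and Lavancier states that every stationary determinantal
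point process with a real, symmetric, continuous and square integrable kernel is
Brillinger mixing. We show that this statement is false in every dimension. Its
proof takes for granted that each reduced factorial cumulant measure has a finite
positive or negative part. Under that assumption we obtain the conclusion in a few
lines. An equally short argument gives Brillinger mixing whenever the kernel
belongs to $L^q$ for all $q>1$, and no single exponent $q>1$ suffices. The central
limit theorem for functionals of order $p$, which was the main application, is
proved under the original hypothesis on the kernel.

\medskip\noindent\textit{Keywords:} cumulant measures, total variation,
Bessel-type kernel, central limit theorem.
\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs), which go back to Macchi~\cite{macchi}, are a
standard model in spatial statistics for patterns whose points avoid one another,
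see~\cite{LMR}. Their moments are explicit, so cumulants are a natural route to
limit theorems. The usual hypothesis on this route is Brillinger mixing, which
asks all the reduced factorial cumulant measures to have finite total variation,
see~\cite{jolivet}.

Biscio and Lavancier~\cite[Theorem~3.2]{BL} state that a stationary DPP on $\R^d$
is Brillinger mixing as soon as its kernel $C$ satisfies a condition $\K(\rho)$,
recalled below, whose only integrability requirement is $C\in L^2(\R^d)$.
\emph{This theorem cannot be proved at full strength, because it is false.} We
give a counterexample for every dimension and every intensity. The conclusion also
fails, in every dimension $d\geq2$, for the most repulsive stationary DPP, which
is one of the examples of~\cite{BL}. The theorem has been quoted in later work,
for instance in~\cite{BC,PDL}, and we know of no earlier counterexample.

Our main result, Theorem~\ref{main}, replaces it by two inequalities. The first
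holds under $\K(\rho)$ alone. It yields Brillinger mixing when each reduced
measure has a finite positive or negative part, which is what the argument
of~\cite{BL} actually establishes. As in~\cite{BL}, the key fact is that
convolution by $C$ is a contraction of $L^2$, but we need neither the Laplace
functional, nor Stirling numbers, nor Mercer's theorem, nor an average over
windows. The second inequality, an instance of Young's convolution inequality,
yields Brillinger mixing when $C\in L^q(\R^d)$ for all $q>1$. The closest earlier
result is due to Heinrich~\cite{heinrich}, who computes the cumulant densities and
deduces a strong form of Brillinger mixing when $C\in L^1(\R^d)$. We start from
the same densities. Our condition is weaker, since it covers for example the sine
kernel, and it is optimal in the scale of $L^q$ spaces.

Brillinger mixing is used in~\cite{BL} to obtain a central limit theorem for
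functionals of order $p$. We show that this theorem, and the cumulant bound behind
it, remain true under $\K(\rho)$ alone. A related central limit theorem is proved
by a different method in~\cite[Theorem~4.4]{PDL}. It does not need stationarity,
but it assumes that the kernel decays faster than $|x|^{-(d+\epsilon)/2}$ for some
$\epsilon>0$.

Section~\ref{prelim} fixes the notation. Section~\ref{sec main} contains the
corrected theorem and its complete proof, which uses nothing from the later
sections. The counterexamples are in Section~\ref{sec counter} and the central
limit theorem is in Section~\ref{sec appli}. Two longer proofs are deferred to
Sections~\ref{proof threshold} and~\ref{proof clt}.

\section{Preliminaries}\label{prelim}

\subsection{Determinantal point processes}

We write $|A|$ for the Lebesgue measure of $A\subset\R^d$, $\|\cdot\|_q$ for the
norm of $L^q(\R^d)$, and $\F(h)(t)=\int h(x)e^{2i\pi x\cdot t}dx$ for the Fourier
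transform, extended to $L^2(\R^d)$ as usual. The joint intensities $\rho^{(k)}$ of
a simple point process are the densities of its factorial moment measures,
see~\cite{DVJ}.

\begin{definition}
A point process $\X$ on $\R^d$ is a stationary DPP with kernel $C:\R^d\to\R$,
written $\X\sim DPP(C)$, if
$\rho^{(k)}(x_1,\dots,x_k)=\det\big(C(x_i-x_j)\big)_{1\leq i,j\leq k}$ for all
$k\geq1$.
\end{definition}

The hypothesis of~\cite{BL} is the following, where $\rho>0$.

\medskip
\noindent\textbf{Condition $\K(\rho)$.} The function $C$ is real, even, continuous
and square integrable, $C(0)=\rho$, and $0\leq\F(C)\leq1$.
\medskip

Under this condition $DPP(C)$ exists, see~\cite{LMR}. Since $\F(C)\geq0$, the
function $C$ is positive definite, and Bochner's theorem gives $|C|\leq\rho$ and
$\int\F(C)=\rho$. Since moreover $\F(C)\leq1$, Plancherel's theorem gives
\begin{equation}\label{contraction}
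\|C\|_2^2\leq\rho
\qquad\text{and}\qquad
\|C*h\|_2\leq\|h\|_2\quad\text{for all } h\in L^2(\R^d).
\end{equation}

\subsection{Cumulant measures and Brillinger mixing}

The density $c_{[k]}$ of the factorial cumulant measure of order $k$ is determined
recursively by the relation between moments and cumulants,
\begin{equation}\label{moment cumulant}
\rho^{(k)}(x_1,\dots,x_k)=\sum_{\pi}\prod_{B\in\pi}c_{[\#B]}\big((x_i)_{i\in B}\big),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. By M\"obius inversion
this is equivalent to~\cite[Definition~2.6]{BL}. For a stationary process and
$k\geq2$, the reduced measure $\gred$ on $\R^{d(k-1)}$ has the density
\[
\cred(x_1,\dots,x_{k-1})=c_{[k]}(x_1,\dots,x_{k-1},0).
\]
The positive and negative parts of this density define two measures
$\gamma^{+red}_{[k]}$ and $\gamma^{-red}_{[k]}$, whose sum is the total variation
measure $|\gred|$.

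\begin{definition}
The process is Brillinger mixing if $|\gred|$ is finite, that is if $\cred$ is
integrable, for every $k\geq2$.
\end{definition}

A priori $\cred$ is only locally integrable, so $\gred$ is defined only on bounded
sets. Both of its parts may then be infinite, as for $\sin(x)\,dx$ on $\R$. This
is where the proof of~\cite[Theorem~3.2]{BL} breaks down. After their
equation~(3.6), the Hahn--Jordan theorem is invoked to say that one part is
finite, but that theorem concerns signed measures defined on all Borel sets.

\section{Main result}\label{sec main}

The cumulant densities of a DPP can be read off from the determinant. The formula
is classical, see~\cite{soshnikov,heinrich}, and we include its proof.

\begin{lemma}\label{cycles}
Let $C$ satisfy $\K(\rho)$. For $DPP(C)$ and every $k\geq1$,
\begin{equation}\label{cycle formula}
c_{[k]}(x_1,\dots,x_k)=(-1)^{k-1}\sum_{\tau}\prod_{i=1}^kC(x_{\tau(i)}-x_i),
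\end{equation}
where $\tau$ runs over the $(k-1)!$ permutations of $\{1,\dots,k\}$ that consist
of one cycle.
\end{lemma}

\begin{proof}
Expand the determinant $\rho^{(k)}$ and group the permutations according to their
partition into orbits. A cycle of length $j$ has signature $(-1)^{j-1}$, so the
right-hand sides of~\eqref{cycle formula} satisfy~\eqref{moment cumulant}.
\end{proof}

\begin{theorem}\label{main}
Let $C$ satisfy $\K(\rho)$ and consider $DPP(C)$.
\begin{enumerate}
\item[(i)] For all $k\geq2$ and all bounded Borel sets $A_1,\dots,A_{k-1}$ of
$\R^d$,
\[
\big|\gred(A_1\times\dots\times A_{k-1})\big|\leq(k-1)!\,\rho .
\]
Hence the process is Brillinger mixing if and only if, for each $k\geq2$, at least
one of $\gamma^{+red}_{[k]}$ and $\gamma^{-red}_{[k]}$ is finite.
\item[(ii)] For all $k\geq2$,
\[
|\gred|\big(\R^{d(k-1)}\big)\leq(k-1)!\,\|C\|_{k/(k-1)}^k .
\]
Hence the process is Brillinger mixing if $C\in L^q(\R^d)$ for every $q>1$.
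\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{cycles}, $(-1)^{k-1}\cred$ is a sum of $(k-1)!$ terms. After a
relabelling of $x_1,\dots,x_{k-1}$, each of them equals
\[
P=C(z_1)\cdots C(z_k),\qquad\text{where } z_i=x_i-x_{i-1}\text{ and } x_0=x_k=0 .
\]

(i) Put $h_0=C$ and $h_j=C*(\1_{A_j}h_{j-1})$, so that $\|h_j\|_2\leq\sqrt\rho$
by~\eqref{contraction}. Integrating over $x_1,x_2,\dots$ in turn,
\[
\Big|\int_{A_1\times\dots\times A_{k-1}}P\,\Big|
=\Big|\int_{A_{k-1}}h_{k-2}\,C\,\Big|\leq\|h_{k-2}\|_2\|C\|_2\leq\rho .
\]
This proves the inequality. In particular the masses of $[-t,t]^{d(k-1)}$ under
$\gamma^{+red}_{[k]}$ and $\gamma^{-red}_{[k]}$ differ by at most $(k-1)!\rho$.
Letting $t\to\infty$, if one of these measures is finite then so is the other.

(ii) Put $q=k/(k-1)$. The inequality between the geometric and arithmetic means
gives
\[
|P|\leq\frac1k\sum_{j=1}^k\ \prod_{i\neq j}|C(z_i)|^q .
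\]
For each $j$, the linear map $(x_1,\dots,x_{k-1})\mapsto(z_i)_{i\neq j}$ preserves
the Lebesgue measure. Therefore $\int|P|\leq(\int|C|^q)^{k-1}=\|C\|_q^k$.
\end{proof}

Since $|C|\leq\rho$, the bound in (ii) is at most $(k-1)!\,\rho\,\|C\|_1^{k-1}$,
so it contains the strong Brillinger mixing of DPPs with integrable kernel proved
in~\cite{heinrich}. Part (ii) also applies to every kernel in $\K(\rho)$ that is
$O(|x|^{-d})$, such as the sine kernel $\sin(\pi x)/(\pi x)$ on $\R$, which is not
integrable.

\section{Counterexamples and optimality}\label{sec counter}

\subsection{Failure at order three}

By Lemma~\ref{cycles}, and in agreement with~\cite[(7.2)]{BL},
\begin{equation}\label{order3}
c^{red}_{[3]}(u,v)=2\,C(u)C(v)C(u-v).
\end{equation}
The integrability of this function depends only on $|C|$, whereas $\F(C)$ may be
bounded because $C$ oscillates. To exploit this we use the Rudin--Shapiro
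sequence~\cite[Theorem~I]{rudin}: there are signs $\epsilon_n\in\{-1,1\}$ such
that
\begin{equation}\label{RS}
\Big|\sum_{n=1}^N\epsilon_ne^{in\theta}\Big|\leq5\sqrt N
\qquad\text{for all } N\geq1 \text{ and }\theta\in\R .
\end{equation}

\begin{proposition}\label{counter}
For all $d\geq1$ and $\rho>0$, there is a kernel satisfying $\K(\rho)$ whose DPP
has $|\gamma^{red}_{[3]}|(\R^{2d})=+\infty$. This DPP is not Brillinger mixing.
\end{proposition}

\begin{proof}
Assume first $d=1$ and $\rho=1$, and let $s>1/2$. By~\eqref{RS} and summation by
parts, the series $\psi(t)=2\sum_{n\geq1}\epsilon_nn^{-s}\cos(2\pi nt)$ converges
uniformly. Choose $\eta>0$ with $\eta|\psi|\leq1$. Let
$\Lambda(x)=\max(1-2|x|,0)$, whose Fourier transform
$2\sin^2(\pi t/2)/(\pi t)^2$ takes its values in $[0,1/2]$, and define
\begin{equation}\label{Cs}
C_s(x)=\Lambda(x)+\eta\sum_{n\geq1}\epsilon_nn^{-s}\big(\Lambda(x-n)+\Lambda(x+n)\big).
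\end{equation}
At each point at most one of the integer translates of $\Lambda$ is non-zero. So
$C_s$ is even, continuous and square integrable, with $C_s(0)=1$. Moreover
$\F(C_s)=(1+\eta\psi)\F(\Lambda)$ takes its values in $[0,1]$. Thus $C_s$
satisfies $\K(1)$.

Now take $s=2/3$. Let $m,n\geq1$ be integers, and let $|u-m|\leq1/8$ and
$|v+n|\leq1/8$. Then each of $|C_s(u)|$, $|C_s(v)|$ and $|C_s(u-v)|$ is at least
$\frac\eta2(m+n)^{-2/3}$. These squares in the $(u,v)$ plane are disjoint and have
area $1/16$, so by~\eqref{order3}
\[
\int_{\R^2}\big|c^{red}_{[3]}\big|
\geq\frac{\eta^3}{64}\sum_{m,n\geq1}\frac1{(m+n)^2}=+\infty .
\]

For general $d$ and $\rho$, take
$C(x)=\rho\prod_{j=1}^dC_{2/3}(\rho^{1/d}x^{(j)})$, where the $x^{(j)}$ are the
coordinates of $x$. Both $\F(C)$ and the integral of $|c^{red}_{[3]}|$ factorize
over the coordinates, so $\K(\rho)$ holds and the integral is infinite.
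\end{proof}

By Theorem~\ref{main}(i), both parts of $\gamma^{red}_{[3]}$ are infinite in this
example. Multiplying the kernel by a constant in $(0,1)$ shows that the stronger
assumption $\sup\F(C)<1$ would not help.

\subsection{Kernels with polynomial decay}

The next proposition shows that Theorem~\ref{main}(ii) gives the exact threshold,
at every order, for oscillating kernels that decay like a power. It is proved in
Section~\ref{proof threshold}.

\begin{proposition}\label{threshold}
Let $C$ satisfy $\K(\rho)$. Assume that, for some $s>0$ and some continuous
periodic function $w$ on $\R$ that is positive almost everywhere,
\begin{equation}\label{decay}
|x|^s|C(x)|-w(|x|)\longrightarrow0\qquad\text{as }|x|\to\infty .
\end{equation}
Then, for $k\geq2$, the measure $|\gred|$ is finite if and only if $s>d(k-1)/k$.
In particular $DPP(C)$ is Brillinger mixing if and only if $s\geq d$.
\end{proposition}

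This applies to the Bessel-type kernels of~\cite[Section~5.1]{BLrep},
\begin{equation}\label{bessel}
C(x)=\rho\,2^\nu\,\Gamma(\nu+1)\frac{J_\nu(a|x|)}{(a|x|)^\nu},
\qquad\nu=\frac{d+\sigma}2,\quad\sigma\geq0 .
\end{equation}
They satisfy $\K(\rho)$ when $a$ is large enough,
see~\cite[Proposition~5.1]{BLrep}. For $\sigma=0$ and the smallest admissible $a$,
$\F(C)$ is the indicator function of a ball, and we get the most repulsive DPP
of~\cite[(2.2)]{BL}.

\begin{corollary}
Let $d\geq1$ and $\rho>0$.
\begin{enumerate}
\item[(i)] A DPP with kernel~\eqref{bessel} is Brillinger mixing if and only if
$\sigma\geq d-1$. In particular the most repulsive DPP is Brillinger mixing if and
only if $d=1$.
\item[(ii)] For every $q>1$, there is a kernel in $L^q(\R^d)$ that satisfies
$\K(\rho)$ and whose DPP is not Brillinger mixing.
\end{enumerate}
\end{corollary}

\begin{proof}
As $r\to\infty$ we have
$J_\nu(r)=\sqrt{2/(\pi r)}\cos(r-\nu\pi/2-\pi/4)+O(r^{-3/2})$,
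see~\cite[Chapter~IV, Lemma~3.11]{SW}. So~\eqref{decay} holds with
$s=(d+\sigma+1)/2$, which gives~(i). For (ii) with $d\geq2$, take
$0\leq\sigma<d-1$ so close to $d-1$ that $sq>d$. For $d=1$, the
kernel~\eqref{Cs} satisfies~\eqref{decay} with
$w(r)=\eta\sum_{n\in\mathbb Z}\Lambda(r-n)$, and we take $\rho\,C_s(\rho x)$ with
$\max(1/2,1/q)<s<1$.
\end{proof}

For the most repulsive DPP, the total variation is first infinite at order $4$
when $d=2$, and at order $3$ when $d\geq3$.

\section{Statistical applications}\label{sec appli}

The estimators of the intensity and of the pair correlation function studied
in~\cite{BL} are built from functionals of order $p$,
\[
N_p(f)=\sum_{(x_1,\dots,x_p)\in\X^p}f(x_1,\dots,x_p).
\]
Here $f$ is a Borel function that, up to normalization, satisfies
\begin{equation}\label{local}
|f(x_1,\dots,x_p)|\leq\1_{\{x_1\in D\}}\prod_{j=2}^p\1_{\{|x_j-x_1|\leq r\}}
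\end{equation}
for a bounded Borel set $D$ and a range $r>0$. Their asymptotic normality does not
require Brillinger mixing, as the following result shows. It is proved in
Section~\ref{proof clt}.

\begin{proposition}\label{clt}
Let $\X\sim DPP(C)$ with $C$ satisfying $\K(\rho)$, and fix $p\geq1$ and $r>0$.
For each $k\geq1$ there is a constant $M=M(k,p,r,d,\rho)$ such that~\eqref{local}
implies
\begin{equation}\label{cum bound}
\big|\cum_k\big(N_p(f)\big)\big|\leq M|D|,
\end{equation}
where $\cum_k$ is the cumulant of order $k$. Consequently, let $(f_n,D_n)$
satisfy~\eqref{local}, with $|D_n|\to\infty$ and
$\mathrm{Var}(N_p(f_n))/|D_n|\to\kappa^2$. Then
\[
\frac{N_p(f_n)-\E N_p(f_n)}{\sqrt{|D_n|}}
\xrightarrow[n\to+\infty]{distr.}\mathcal N(0,\kappa^2),
\]
and all the moments converge.
\end{proposition}

This restores, for all kernels in $\K(\rho)$, the application to DPPs
of~\cite[Proposition~4.2]{BL}. It therefore restores their Corollary~4.3 on the
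intensity estimator, and the cumulant estimate in the proof of their
Proposition~4.4. Other statements, such as their Proposition~4.5, rest on general
theorems that assume Brillinger mixing. Theorem~\ref{main}(ii) supplies this
assumption when $C\in L^q(\R^d)$ for all $q>1$. We make no claim about those
statements under $\K(\rho)$ alone.

\section{Proof of Proposition~\ref{threshold}}\label{proof threshold}

If $s>d(k-1)/k$, then $C\in L^{k/(k-1)}(\R^d)$ and Theorem~\ref{main}(ii) applies.
Assume now that $sk\leq d(k-1)$. We must rule out cancellation between the terms
of~\eqref{cycle formula}. By Ramsey's theorem~\cite{ramsey}, there is an integer
$m$ such that every colouring of the pairs of $\{1,\dots,m\}$ with two colours
admits a subset of size $k$ whose pairs all have the same colour. Let
$U_1,\dots,U_m$ be independent and uniform on $[0,1]^d$, and for $R\geq1$ set
\[
Y_R=R^{d(k-1)}\big|c_{[k]}(RU_1,\dots,RU_k)\big| .
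\]

The variable $|U_1-U_2|$ has a density. By the Riemann--Lebesgue lemma,
$R|U_1-U_2|$ modulo the period of $w$ therefore converges in distribution, as
$R\to\infty$, to a uniform variable $\Theta$. By~\eqref{decay},
$R^s|U_1-U_2|^s|C(RU_1-RU_2)|$ converges in distribution to $w(\Theta)$, which is
almost surely positive. Since $|U_1-U_2|\leq\sqrt d$, there is $\delta>0$ such
that, for all large $R$,
\[
\PP\big(|C(RU_1-RU_2)|\leq\delta R^{-s}\big)\leq m^{-2}.
\]
So, with probability at least $1/2$, we have $|C(RU_i-RU_j)|>\delta R^{-s}$ for
all $i\neq j$. On this event, colour each pair $\{i,j\}$ by the sign of
$C(RU_i-RU_j)$. On a monochromatic subset of size $k$, all the terms
of~\eqref{cycle formula} have the same sign, and each has modulus at least
$\delta^kR^{-sk}\geq\delta^kR^{-d(k-1)}$. A union bound over the subsets of size
$k$ gives, for all large $R$,
\begin{equation}\label{lower}
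\PP\big(Y_R\geq\delta^k\big)\geq\frac12\binom mk^{-1}.
\end{equation}

On the other hand, conditioning on $U_k$ and substituting $x_i=R(U_i-U_k)$, we get
\[
\E\Big(Y_R\,\1_{\{|U_1-U_k|>R^{-1/2}\}}\Big)
\leq\int_{\{|x_1|>\sqrt R\}}\big|\cred\big|\,dx_1\dots dx_{k-1}.
\]
If $\cred$ were integrable, the right-hand side would tend to $0$. Since
$\PP(|U_1-U_k|\leq R^{-1/2})\to0$, the variable $Y_R$ would tend to $0$ in
probability, contradicting~\eqref{lower}. \qed

\section{Proof of Proposition~\ref{clt}}\label{proof clt}

\subsection{Integrals indexed by graphs}

We first extend the argument of Theorem~\ref{main}(i) from a cycle to a graph. The
lemma below is a continuous analogue of a bound for graphs of matrices due to Bai
and Silverstein~\cite{BS} and to Mingo and Speicher~\cite[Theorem~6]{MS}. As in
their proofs, the graph is built one path at a time.

To add a path we use Grothendieck's inequality, see~\cite[Theorem~1.1]{pisier}.
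It provides an absolute constant $K_G\geq1$ with the following property. If a real
matrix $(b_{ij})$ satisfies $|\sum b_{ij}s_it_j|\leq L$ for all
$s_i,t_j\in[-1,1]$, then $|\sum b_{ij}\langle\alpha_i,\beta_j\rangle|\leq K_GL$
for all $\alpha_i,\beta_j$ in the unit ball of a real Hilbert space. Let
$B\in L^1(\R^{2d})$ be real, and let $\alpha,\beta$ be continuous maps from $\R^d$
to the ball of radius $\sqrt\rho$ of the real space $L^2(\R^d)$. Approximating
$\alpha$ and $\beta$ by simple functions, we obtain
\begin{equation}\label{groth}
\Big|\int B(x,y)\langle\alpha(x),\beta(y)\rangle\,dx\,dy\Big|
\leq K_G\,\rho\sup_{|g|,|h|\leq1}\Big|\int B(x,y)g(x)h(y)\,dx\,dy\Big| .
\end{equation}

\begin{lemma}\label{graph}
Let $C$ satisfy $\K(\rho)$ and let $D$ be a bounded Borel set. Let $G=(V,E)$ be a
finite connected graph, with loops and multiple edges allowed, in which every edge
lies on a cycle. Denote by $e^-$ and $e^+$ the ends of an edge $e$. For all vectors
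$u_e\in\R^d$ and all real Borel functions $g_v$ with $|g_v|\leq\1_D$,
\[
\Big|\int\prod_{v\in V}g_v(y_v)\prod_{e\in E}C(y_{e^+}-y_{e^-}+u_e)\prod_{v\in V}dy_v\Big|
\leq(K_G\,\rho)^{\#E-\#V+1}|D| .
\]
\end{lemma}

\begin{proof}
The bound holds for a single vertex without edges. Suppose it holds, for all
choices of the $g_v$, for a connected subgraph $G'\neq G$. Take an edge outside
$G'$ with an end $a$ in $G'$, and follow a cycle through this edge until it first
returns to a vertex $b$ of $G'$, possibly equal to $a$. This path has $l\geq0$ new
vertices and $l+1$ new edges, so adding it increases $\#E-\#V$ by one. It suffices
to show that adding it multiplies the bound by at most $K_G\,\rho$.

Integrating over the $l$ new variables multiplies the integrand of $G'$ by a factor
$W(y_a,y_b)$. We claim that $W(x,y)=\langle\alpha(x),\beta(y)\rangle$ with
$\alpha,\beta$ as in~\eqref{groth}. If $l=0$, then for some $u$
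\[
W(x,y)=C(x-y+u)=\big\langle S(\cdot-x-u),\,S(\cdot-y)\big\rangle,
\]
where $S$ is the real function defined by $\F(S)=\sqrt{\F(C)}$, so that
$\|S\|_2^2=\rho$. If $l\geq1$, the scalar product is the integral over the last new
variable. Then $\beta(y)$ is a translate of $C$, and $\alpha(x)$ is obtained from a
translate of $C$ by multiplications by functions $g_v$ and convolutions with fixed
translates of $C$. Both have norm at most $\sqrt\rho$ by~\eqref{contraction}. In
both cases $\alpha$ and $\beta$ are continuous, by continuity of translations in
$L^2(\R^d)$.

If $a=b$, we apply the bound for $G'$ with $g_a(y)$ replaced by
$g_a(y)W(y,y)/\rho$. If $a\neq b$, we apply~\eqref{groth}, where $B(y_a,y_b)$ is
the integrand of $G'$ integrated over its other variables. The supremum
in~\eqref{groth} is at most the bound for $G'$, since $g$ and $h$ can be absorbed
into $g_a$ and $g_b$.
\end{proof}

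\subsection{Proof of Proposition~\ref{clt}}

Expand $N_p(f)^k$ as a sum over points of $\X$ indexed by
$\{1,\dots,k\}\times\{1,\dots,p\}$. Record which points coincide by a partition
$\pi$ of this index set, and write $[i,j]$ for the block containing $(i,j)$. Taking
expectations and expanding the determinants, we find that $\E\big(N_p(f)^k\big)$ is
the sum, over all $\pi$ and all permutations $\tau$ of the blocks of $\pi$, of
\[
I(\pi,\tau)=\mathrm{sgn}(\tau)\int\prod_{i=1}^kf\big(x_{[i,1]},\dots,x_{[i,p]}\big)
\prod_{b\in\pi}C(x_{\tau(b)}-x_b)\prod_{b\in\pi}dx_b .
\]

Link two blocks when their variables appear in the same factor $f$, and call
\emph{clusters} the resulting connected classes of blocks. Let $G$ be the graph
whose vertices are the clusters and which has, for each block $b$, one edge from
the cluster of $b$ to that of $\tau(b)$. The components of $G$ partition the $k$
factors $f$. The pair $(\pi,\tau)$ splits accordingly into pairs with connected
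graphs, and $I(\pi,\tau)$ is the product of their integrals. By the relation
between moments and cumulants, as in Lemma~\ref{cycles}, $\cum_k(N_p(f))$ is
therefore the sum of the $I(\pi,\tau)$ for which $G$ is connected.

Fix such a term. Since $\tau$ is a permutation, every vertex of $G$ has even
degree, so every edge lies on a cycle. In each cluster $v$ choose a block of the
form $[i,1]$, call its variable $y_v$, and write the other variables of the cluster
as $x_b=y_v+\xi_b$. By~\eqref{local}, the integrand vanishes unless
$|\xi_b|\leq2kr$ for all these $b$. For fixed $(\xi_b)$, the product of the factors
$f$ in the cluster $v$ is a function $g_v(y_v)$ with $|g_v|\leq\1_D$.
Lemma~\ref{graph} bounds the integral over $(y_v)$, uniformly in $(\xi_b)$.
Integrating over $(\xi_b)$, we get
\[
|I(\pi,\tau)|\leq(4kr)^{d(\#E-\#V)}(K_G\,\rho)^{\#E-\#V+1}|D|,
\]
where $1\leq\#V\leq\#E\leq kp$. The number of terms depends only on $k$ and $p$,
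which proves~\eqref{cum bound}.

Finally, the variable $(N_p(f_n)-\E N_p(f_n))/\sqrt{|D_n|}$ is centred, its
variance tends to $\kappa^2$, and by~\eqref{cum bound} its cumulant of order
$k\geq3$ is $O(|D_n|^{1-k/2})$. All its moments thus converge to those of
$\mathcal N(0,\kappa^2)$. This law is determined by its moments, so the convergence
in distribution follows. \qed

\end{document}
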